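# Unbiased estimation of injected synchrony via unmatched spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence of a monosynapse can be summarized by the number of precisely timed spikes that it adds to a postsynaptic train. Platkiewicz et al. (2021) gave a closed-form estimator of this number. They proved it unbiased under either of two conditions, one on the presynaptic spike counts and one on the hidden labels of the postsynaptic spikes. We give a shorter proof by counting the spikes that are *not* synchronous. All of these belong to the background, and the theorem reduces to one identity for their expected number, which covers both conditions. The same calculation gives the exact bias when neither condition holds. We also make explicit a conditioning assumption used in the original proof, and show that it can be dropped under the first condition but not under the second.

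## 1 Introduction

A narrow, short-latency peak in a cross-correlogram is often taken as evidence of a monosynaptic connection (Fujisawa et al., 2008; English et al., 2017). Part of such a peak is accidental, because slow shared input also produces coincidences. Conditional modeling handles this input by leaving the spike counts in short intervals unrestricted, and assuming that background spikes are placed uniformly within the intervals (Amarasingham et al., 2012).

The injected synchrony model of Platkiewicz et al. (2021) adds an unknown number $\theta$ of synchronous spikes to such a background. Their theorem states that a rescaling of the jitter-corrected synchrony count is unbiased for $\theta$. Their proof computes the expected synchrony given the hidden labels, evaluates it separately under each of two conditions, and solves the resulting equations for $\theta$. Saccomano et al. (2024) later proved unbiasedness for a different estimator, which applies the correction interval by interval.

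Here we prove the original theorem by estimating the size of the background instead. The device is borrowed from multiple testing. There, the number of true null hypotheses is estimated by counting $p$-values in a region that the alternatives rarely reach, and dividing by the null probability of that region (Schweder and Spjøtvoll, 1982; Storey, 2002). Our contribution is to recognize the synchrony estimator as one of this kind, and to see its two conditions as two instances of the same fact about a sum of products.

## 2 Results

We describe the argument informally here. Definitions, the theorem and its proof are in the Methods.

### 2.1 Formulation

A target train $\mathbf T$ is the superposition of a background train $\mathbf B$ and $\theta$ injected spikes. Each injected spike coincides with a spike of a reference train $\mathbf R$. Background spikes are placed uniformly within intervals of $\Delta$ bins.

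Let $S$ be the number of target spikes that coincide with a reference spike. Let $N_{r,i}$ be the number of reference spikes in the interval of the $i$th target spike, and let $\bar r$ be the average of these numbers. The estimator of Platkiewicz et al. is

$$
\hat\theta=\frac{S-(\bar r/\Delta)\,|\mathbf T|}{1-\bar r/\Delta}. \tag{1}
$$

### 2.2 Counting unmatched spikes

Call a target spike *unmatched* if its bin contains no reference spike. A synchronous spike may have come from either source, but an unmatched spike must have come from the background. In terms of unmatched spikes, Eq. (1) reads

$$
\hat\theta=|\mathbf T|-\frac{\text{number of unmatched spikes}}{1-\bar r/\Delta}.
$$

The ratio estimates $|\mathbf B|$, provided that the denominator is the rate at which background spikes go unmatched. The only obstacle is that $\bar r$ averages over all target spikes, rather than over the background alone. This makes no difference if the numbers being averaged are equal (Condition 1). It makes no difference in expectation if all target spikes are equally likely to be background (Condition 2).

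### 2.3 Bias in the general case

When neither condition holds, the conditional bias is proportional to the covariance, across target spikes, between $N_{r,i}$ and the probability of being injected (Appendix S1). The estimator is biased downward when injected spikes tend to lie in intervals with more reference spikes than the average $\bar r$.

## 3 Discussion

### 3.1 Relation to earlier proofs

The proof of Platkiewicz et al. (2021) is already elementary, and ours shares its use of conditioning and linearity of expectation. The saving comes from the choice of what to count. Expected synchrony depends on $\theta$ twice, through the injected spikes and through the number of spikes left for the background. It must therefore be decomposed by source, and the resulting equation inverted. The unmatched count has a single source, so both steps disappear. The two case calculations also become one, and the average over labellings, which the original states without details, is replaced by a symmetry.

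In our notation, the estimator of Saccomano et al. (2024, Theorem 1) is

$$
|\mathbf T|-\sum_{i\ \text{unmatched}}\frac{1}{1-N_{r,i}/\Delta}.
$$

Written this way, it uses the inverse-probability weights of Horvitz and Thompson (1952). Their theorem needs neither condition and also covers inhibition. Its proof, as outlined in their Section 3.3, starts from the expected synchrony in each interval and isolates the causal effect there. Their estimator agrees with Eq. (1) under Condition 1. In general the two differ, so their theorem does not itself give the result under Condition 2.

### 3.2 The role of conditioning

Platkiewicz et al. define the background to be uniform given its own interval counts. Their proof uses uniformity after conditioning also on the intervals of *all* target spikes. The two agree when the injected train is independent of the fine timing of the background, given the background counts, but they can differ otherwise.

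We state the model with this additional conditioning. Under Condition 1 we show that it can be removed (Section 4.3). Under Condition 2 no proof can dispense with it, because the conclusion can then fail (Appendix S2).

## 4 Methods

### 4.1 Preliminary notation

Time consists of finitely many disjoint intervals of $\Delta$ bins each, and the target train is shifted so that the synaptic lag is zero. The trains $\mathbf R$, $\mathbf B$ and $\mathbf I$ (injected) are sets of bins, with $\mathbf I\subseteq\mathbf R$. The reference $\mathbf R$ and the number $\theta=|\mathbf I|$ are fixed, and all probabilities are conditional on them. The vector of interval spike counts of $\mathbf B$ is $\mathbf N(\mathbf B)$.

The target $\mathbf T$ is the superposition of $\mathbf B$ and $\mathbf I$, counted with multiplicity, so $|\mathbf T|=|\mathbf B|+\theta$. As in the original model, it has spikes only in intervals that contain a reference spike. List the target spikes, for example in temporal order with ties broken arbitrarily. For the $i$th spike:

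1. $W_i$ is its interval, and $\mathbf W=(W_1,\dots,W_{|\mathbf T|})$.
2. $N_{r,i}$ is the number of reference spikes in that interval, and $q_i=1-N_{r,i}/\Delta$ is the fraction of the interval's bins that have no reference spike.
3. $\ell_i$ is 1 if the spike is injected and 0 if it is background, and $\mathcal L=(\ell_1,\dots,\ell_{|\mathbf T|})$.

The averages of the $N_{r,i}$ and of the $q_i$ are $\bar r$ and $\bar q=1-\bar r/\Delta$, with $\bar r=0$ if $\mathbf T$ is empty. For Eq. (1) to be defined, we require $\bar q>0$ with probability one. The number of unmatched spikes is $M=|\mathbf T|-S$.

### 4.2 Injected synchrony model

The background is conditionally uniform:

**(U)** Given $\mathbf N(\mathbf B)$ and $\mathbf W$, the train $\mathbf B$ is uniformly distributed over the trains with interval counts $\mathbf N(\mathbf B)$.

**Theorem** (Platkiewicz et al., 2021). *In this model, $E[\hat\theta]=\theta$ whenever one of the following holds.*

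1. ***Condition 1 (homogeneity).*** *The numbers $N_{r,1},\dots,N_{r,|\mathbf T|}$ are equal.*
2. ***Condition 2 (equally likely labellings).*** *Given $\mathbf W$, the vector $\mathcal L$ is uniformly distributed over the binary vectors of length $|\mathbf T|$ with $\theta$ ones.*

**Proof.** Only background spikes can be unmatched. By (U), the expected number unmatched in an interval is its background count times its fraction of reference-free bins. Hence $E[M\mid\mathbf N(\mathbf B),\mathbf W]=\sum_{i:\,\ell_i=0}q_i$, and averaging given $\mathbf W$,

$$
E[M\mid\mathbf W]=\sum_i P(\ell_i=0\mid\mathbf W)\,q_i=(|\mathbf T|-\theta)\,\bar q. \tag{2}
$$

The second equality holds because the probabilities sum to $|\mathbf T|-\theta$, the $q_i$ average to $\bar q$, and one of the two factors is constant in $i$: the $q_i$ under Condition 1, and the probabilities, by symmetry, under Condition 2.

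Eq. (1) says that $\hat\theta=|\mathbf T|-M/\bar q$. Since $\mathbf W$ determines $|\mathbf T|$ and $\bar q$, Eq. (2) gives $E[\hat\theta\mid\mathbf W]=\theta$, and so $E[\hat\theta]=\theta$. $\blacksquare$

### 4.3 Other forms of the uniformity assumption

Uniformity appears in two forms in Platkiewicz et al. (2021). We check that nothing is lost by working with (U).

*The form in their proof.* They use that, given $(\mathbf W,\mathcal L)$, a background spike $i$ is synchronous with probability $N_{r,i}/\Delta$. If this is assumed in place of (U), then $E[M\mid\mathbf W,\mathcal L]=\sum_{i:\,\ell_i=0}q_i$. Eq. (2) and the theorem follow as before, under either condition.

*The form in their definition.* Here $\mathbf B$ is uniform given $\mathbf N(\mathbf B)$ alone. Under Condition 1, the same count gives

$$
E[M\mid\mathbf N(\mathbf B)]=\sum_{i:\,\ell_i=0}q_i=|\mathbf B|\,\bar q.
$$

If $\mathbf B$ is empty, then $M=0$ and $\hat\theta=\theta$. Otherwise $\mathbf N(\mathbf B)$ determines both $|\mathbf T|=|\mathbf B|+\theta$ and $\bar q$, which is the reference-free fraction of any interval occupied by $\mathbf B$. In both cases $E[\hat\theta\mid\mathbf N(\mathbf B)]=\theta$. Under Condition 2 this form is insufficient (Appendix S2).

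## Supporting information

Neither appendix is needed for the proof of the theorem.

### S1 Appendix: The exact bias

Assume (U), and write $\pi_i=P(\ell_i=1\mid\mathbf W)$. The first equality in Eq. (2) uses neither condition. Combining it with $\sum_i(1-\pi_i)=|\mathbf T|-\theta$ gives

$$
E[\hat\theta\mid\mathbf W]-\theta
=\sum_i(1-\pi_i)\Big(1-\frac{q_i}{\bar q}\Big)
=-\frac{1}{\Delta-\bar r}\sum_i\pi_i\,(N_{r,i}-\bar r).
$$

The last step uses $1-q_i/\bar q=(N_{r,i}-\bar r)/(\Delta-\bar r)$ and $\sum_i(N_{r,i}-\bar r)=0$. Thus $\hat\theta$ is unbiased given $\mathbf W$ exactly when the lists $(\pi_i)$ and $(N_{r,i})$ have zero empirical covariance.

### S2 Appendix: Uniformity given the background counts alone is insufficient under Condition 2

Take $\Delta=3$, intervals $\{1,2,3\}$ and $\{4,5,6\}$, reference train $\mathbf R=\{2,4,6\}$, and $\theta=1$. Let the background be a single spike, uniform on the six bins. Place the injected spike according to the table, in which target spikes are indexed in temporal order.

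| Background bin | Injected bin | $\mathbf W$ | $\mathcal L$ | $M$ | $\bar q$ | $\hat\theta=2-M/\bar q$ |
|---|---|---|---|---|---|---|
| 1 | 2 | (1,1) | (0,1) | 1 | 2/3 | 1/2 |
| 3 | 2 | (1,1) | (1,0) | 1 | 2/3 | 1/2 |
| 2 | 4 | (1,2) | (0,1) | 0 | 1/2 | 2 |
| 5 | 2 | (1,2) | (1,0) | 1 | 1/2 | 0 |
| 4 | 6 | (2,2) | (0,1) | 0 | 1/3 | 2 |
| 6 | 4 | (2,2) | (1,0) | 0 | 1/3 | 2 |

The background is uniform given $\mathbf N(\mathbf B)$. Condition 2 holds, because each value of $\mathbf W$ occurs once with each of the two labellings. Nevertheless $E[\hat\theta]=7/6\neq\theta$.

Here the interval of the injected spike reveals information about the position of the background spike within its own interval. Both (U) and the identity used in the original proof exclude this example.
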